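# On the Minimax Rate of Tree Ensembles in the Presence of Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a tree ensemble can be learned when each entry of the input is missing completely at random with probability at most $c$. The inputs may be arbitrarily dependent, the trees may be arbitrarily deep, and the sample need not contain a complete row. Consider ensembles of bounded total weight whose cells involve $k\gtrsim\log^2n$ of the $p$ variables, and put $D=k\log(ep/k)$. The minimax squared error is of order $(D/n)^{1/2}$ for $c\le1/2$, and of order $(D/n)^{(1-c)/(2c)}/\sqrt{\log(n/D)}$ for $c>1/2$. These orders are exact if $c<1/2$ or $p\ge k\log n$, and exact up to a factor $\sqrt{\log\log n}$ otherwise. They are attained by assigning observations to cells with signed weights, without knowledge of the missingness mechanism. We also show that a $p$-variate distribution function can be estimated at the complete-data rate $\sqrt{p/n}$, uniformly in the dimension, if and only if $c<1/2$.

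## 1 Introduction

Random forests (Breiman, 2001) and boosted trees (Friedman, 2001) are standard tools for regression on tabular data. Their theory for complete samples is now substantial. Scornet, Biau and Vert (2015) proved the consistency of random forests in additive models, and Klusowski and Tian (2024) did so for dependent inputs in high dimension.

Tables usually have missing entries, and several devices carry an incomplete row down a tree. They include surrogate splits (Breiman et al., 1984), fractional rows (Quinlan, 1993), Missing Incorporated in Attributes (Twala, Jones and Hand, 2008) and prior imputation (Stekhoven and Bühlmann, 2012). Gómez-Méndez and Joly (2020) start from the observation that the counts and means in the CART criterion cannot be computed from such rows. They choose the cut and the assignation of the rows together, and give a consistency theorem for additive models with uniform inputs in fixed dimension. Their work leaves a basic question open. How accurately can those counts and means be recovered, by any method, and what does this imply for the regression function?

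Existing results do not answer it for deep trees. Josse et al. (2024), Le Morvan et al. (2021) and Ma, Wang and Samworth (2025) study a different target, the best prediction from an incomplete input. Sell, Berrett and Cannings (2024) obtain minimax classification rates by estimating each interaction from the rows where all its variables are observed. For a cell on $k$ variables there are about $n(1-c)^k$ such rows, hence none when $k\gg\log n$. The learning results of Decatur and Gennaro (1995) likewise concern queries on logarithmically many variables. The regression theorem of Chérief-Abdellatif and Näf (2026) allows more general mechanisms but assumes a known input law. Other results concern linear and logistic models (Loh and Wainwright, 2012; Choudhury et al., 2026). Kou, Wang and Meka (2026) ask which classes can be learned from polynomially many incomplete rows, and show that halfspaces with a margin cannot.

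The closest mathematical work is on *lossy population recovery*, where one estimates the probabilities of binary strings from partly erased samples (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy, Suresh and Wu (2017) found the exponent $\min\{1/2,(1-c)/(2c)\}$ for that problem, with a logarithmic gap when $c>1/2$; see also De, O'Donnell and Servedio (2017) and Polyanskiy and Wu (2019). We borrow from this literature the use of signed weights, the formula for $c<1/2$, and the analytic function behind our lower bound.

In this paper we obtain the minimax rate for tree ensembles, with its dependence on depth and dimension. The upper bound controls all cells at once, with arbitrary real cut points and an unknown, dependent missingness mechanism. The lower bound holds already for one noiseless tree. At $c=1/2$, the uniformity over cut points has an unavoidable cost of $\sqrt{\log\log n}$, which does not arise for a single probability.

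Section 2 fixes the setting. Section 3 describes the algorithm and states the results, which are proved in Section 4. Section 5 compares signed assignations with nonnegative ones and lists what remains open.

## 2 Tree Ensembles: Aggregating Cells

Let $(\mathbf X,Y)$ take values in $[0,1]^p\times\mathbb R$. Write $m(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$ and $\|f\|^2=\mathbb E f(\mathbf X)^2$.

A *cell* is a product of intervals $A=\prod_hA^{(h)}$. Its *order* is the number of directions with $A^{(h)}\ne[0,1]$, and $\mathcal A_k$ is the set of cells of order at most $k$. A node at depth $k$ belongs to $\mathcal A_k$, and $\mathcal A_p$ contains every node of every tree. Our class of ensembles is
$$\mathcal F(k,V)=\Big\{\sum_ja_j\mathbf 1_{A_j}:\ A_j\in\mathcal A_k,\ \sum_j|a_j|\le V\Big\}.$$
For instance, it contains every average of trees of depth at most $k$ that have at most $V$ leaves and values in $[-1,1]$.

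**The CART criterion.** The *statistics* of a cell are
$$P(A)=\mathbb P[\mathbf X\in A],\qquad S(A)=\mathbb E[Y\mathbf 1_{\mathbf X\in A}].$$
A cut $(h,z)$ divides $A$ into $A_L=A\cap\{\mathbf x^{(h)}<z\}$ and $A_R=A\setminus A_L$. Put $\Psi=S^2/P$, with $0/0=0$. The theoretical CART criterion, multiplied by $P(A)$, is the *gain* $\Psi(A_L)+\Psi(A_R)-\Psi(A)$. Thus both the cuts and the leaf values are determined by $P$ and $S$.

**The missingness mechanism.** The mask $\mathbf M\in\{0,1\}^p$ has $\mathbf M^{(h)}=1$ when $\mathbf X^{(h)}$ is missing. From $n$ independent copies of $(\mathbf X,Y,\mathbf M)$, we see the responses, the masks and the unmasked entries. The data are missing completely at random (MCAR) if $\mathbf M$ is independent of $(\mathbf X,Y)$.

Bounds on the marginal missing rates are not enough for our purpose. If one of two independent fair bits is always missing, their parity and its complement produce the same data. Hypothesis 2 below therefore bounds conditional rates.

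**Notation.** Fix $c\in(0,1)$, and put $q=1-c$ and $\rho=c/q$. The letters $C$ and $\gamma$ denote positive constants that depend only on $c$ and may change from line to line. For $1\le k\le p$, let
$$D=k\log(ep/k),\qquad \ell=\log(n/D),\qquad D^*=D+k\log(\ell)\,\mathbf 1_{c\ge1/2}.$$
We always assume $n\ge3D$. Define
$$r_n=\begin{cases}(D/n)^{1/2}&\text{if }c\le1/2,\\ (D/n)^{(1-c)/(2c)}\,\ell^{-1/2}&\text{if }c>1/2.\end{cases}$$
Define $r_n^*$ by the same formula with $D^*/n$ in place of $D/n$. Then $r_n\le r_n^*\le r_n\sqrt{1+\log\ell}$. Moreover $r_n^*\le\sqrt2\,r_n$ if $c<1/2$ or $p\ge k\log n$.

## 3 Main Results

### 3.1 Description of the Algorithm

A *calibration* consists of a function $g:\{0,\dots,p\}\to\mathbb R$, an integer $J\in\{1,\lceil\ell\rceil\}$ and, for each row $i$, a subset $O_i$ of its observed directions. It is chosen from the masks alone, possibly at random. For a nonempty cell $A$, count the retained entries of row $i$ that contradict it:
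$$v_i(A)=\#\{h\in O_i:\mathbf X_i^{(h)}\notin A^{(h)}\}.$$
The *signed assignation* gives row $i$ the weight $g(v_i(A))$ in $A$. We set
$$\widehat P(A)=\frac1n\sum_{i=1}^ng(v_i(A)),\qquad\widehat S(A)=\frac1n\sum_{i=1}^nY_i\,g(v_i(A)),$$
and $\widehat P(\emptyset)=\widehat S(\emptyset)=0$.

Put $\|g\|_J=\max_j|g(j)|\sqrt{1+j/J}$. The quality of a calibration is measured by
$$\Gamma=\max_{\substack{H\subset\{1,\dots,p\}\\|H|\le2k}}\Big|\frac1n\sum_{i=1}^ng(|H\cap O_i|)-\mathbf 1_{H=\emptyset}\Big|+\|g\|_J\sqrt{\frac{k\log(eJp/k)}n}.$$
All our upper bounds hold for both of the following calibrations.

**Adaptive calibration.** Minimize $\Gamma$. This uses neither $c$ nor the law of $\mathbf M$.

**Explicit calibration.** Suppose that the rates $c_h=\mathbb P[\mathbf M^{(h)}=1\mid\mathbf M^{(1)},\dots,\mathbf M^{(h-1)}]\le c$ are known. Retain each observed direction $h$ of a row with probability $q/(1-c_h)$, and choose $g$ and $J$ as follows.

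- If $c<1/2$, take $g(j)=(-\rho)^j$ and $J=1$.
- If $c=1/2$, take $g(j)=(-1)^j\,\mathbb P[\mathrm{Poisson}(\ell)\ge j]$ and $J=\lceil\ell\rceil$. This is the smoothing of Orlitsky, Suresh and Wu (2016).
- If $c>1/2$, put $b=1/(2q)>1$ and $\lambda=\rho^{-1}\log(n/D^*)$. Take $J=\lceil\ell\rceil$ and
$$g(j)=\frac1{2\pi i}\int_{b-i\infty}^{b+i\infty}\Big(1-\frac{2b}w\Big)^je^{\lambda(w-1)}\varphi(w)\,dw,\qquad\varphi(w)=\frac{(2w-1)(b-w)}{(b-1)(w-1)w^4}.$$
This is real by conjugate symmetry.

For $c<1/2$ the rule is easy to describe at a cut in a new direction. A row whose entry is missing goes to both children with its weight unchanged. A row whose entry is retained goes to its own child unchanged, and also to the other child with its weight multiplied by $-\rho$. On average, the negative copies cancel the misplaced incomplete rows exactly.

**Algorithm 1 (boosting with signed assignations).** The parameters are $k$, $V$, a number of steps $T$ and a search accuracy $\theta\in(0,1]$. Start from $f_0=0$. For $t=1,\dots,T$:

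1. Writing $f_{t-1}=\sum_ja_j\mathbf 1_{A_j}$, put $\widehat G(A)=\widehat S(A)-\sum_ja_j\widehat P(A\cap A_j)$.
2. Find $A_t\in\mathcal A_k$ with $|\widehat G(A_t)|\ge\theta\max_{A\in\mathcal A_k}|\widehat G(A)|$.
3. Put $u_t=V\operatorname{sign}(\widehat G(A_t))\mathbf 1_{A_t}$, $\eta_t=2/(t+1)$ and $f_t=(1-\eta_t)f_{t-1}+\eta_tu_t$.

This is the Frank–Wolfe scheme with an approximate search (see Jaggi, 2013).

**Algorithm 2 (random forest with signed assignations).** Put
$$\widehat\Psi(A)=\max_{|v|\le V}\big\{2v\widehat S(A)-v^2\widehat P(A)\big\}.$$
Grow each tree to depth $K$. At each node, draw $\mathtt{mtry}$ directions uniformly without replacement, and choose among their cuts one that maximizes $\widehat\Psi(A_L)+\widehat\Psi(A_R)$. Each leaf predicts its maximizing $v$, and the forest averages its trees. All cuts in one direction can be scanned in one pass over the $n$ sorted rows.

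### 3.2 Hypotheses and Main Theorems

**Hypothesis 1 (H1).** $\mathbb EY^2\le\sigma^2$. The law of $\mathbf X$ is arbitrary.

**Hypothesis 2 (H2).** The data are MCAR, and $\mathbb P[\mathbf M^{(h)}=1\mid\mathbf M^{(1)},\dots,\mathbf M^{(h-1)}]\le c$ for every $h$.

The lower bounds use a special case of H2, in which $C_0$ is a large constant depending only on $c$.

**Hypothesis 3 (H3).** The data are MCAR, the entries are missing independently with probability $c$, $k\ge C_0\log^2n$ and $n\ge C_0D$.

**Theorem 1.**

*(a) Under H1 and H2, Algorithm 1 satisfies*
$$\mathbb E\|f_T-m\|^2\le\inf_{f\in\mathcal F(k,\theta V)}\|f-m\|^2+\frac{16V^2}{T+1}+CV(V+\sigma)\,r_n^*.$$

*(b) Under H3, every estimator $m_n$ satisfies $\mathbb E\|m_n-m\|^2\ge\gamma r_n$ for some law with $\mathbf X\in\{0,1\}^p$ and $Y=m(\mathbf X)\in\{0,1\}$, where $m\in\mathcal F(k,3)$ is a single tree of depth at most $k$.*

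Take $\theta=1$ and $T\ge1/r_n$ in (a), and multiply $Y$ by $V/3$ in (b). Under H3, this gives
$$\gamma V^2r_n\ \le\ \inf_{m_n}\ \sup_{m\in\mathcal F(k,V),\ \mathbb EY^2\le V^2}\mathbb E\|m_n-m\|^2\ \le\ CV^2r_n^*,$$
where the supremum also runs over the law of $\mathbf X$.

In particular, for every $c<1$, a bounded tree with $t$ leaves can be learned to accuracy $\varepsilon$ from $(t/\varepsilon)^C\log(ep)$ rows, whatever its shape. On the other hand, the proof of (b) uses at most $e^{D}$ noiseless trees, which complete data would allow us to learn at rate $D/n$. For these trees, any fixed positive missing rate at least squares the dependence of the sample size on $1/\varepsilon$.

The next result concerns the quantities in the CART criterion themselves.

**Theorem 2.**

*(a) Under H1 and H2,*
$$\mathbb E\sup_{A\in\mathcal A_{2k}}|\widehat P(A)-P(A)|\le Cr_n^*,\qquad\mathbb E\sup_{A\in\mathcal A_{2k}}|\widehat S(A)-S(A)|\le C\sigma r_n^*.$$

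*(b) Under H3, every estimator $P_n$ satisfies $\mathbb E\sup_{A\in\mathcal A_k}|P_n(A)-P(A)|\ge\gamma r_n$ for some law of $\mathbf X$. If $c=1/2$, the same holds with $r_n^*$ in place of $r_n$.*

For $k=p$ the supremum runs over all boxes, so it controls the distribution function. Under H3, the minimax error over boxes is of order $\sqrt{p/n}$ if $c<1/2$, as with complete data. It is of order $\sqrt{p\log\log(n/p)/n}$ if $c=1/2$, and its exponent deteriorates if $c>1/2$. The proof shows that these lower bounds also hold for the distribution function alone.

The statistics of all cells can also be reproduced by one completed table.

**Corollary 1.** *Under H1 and H2, there is an imputation of the missing entries, depending only on the observed data, whose ordinary empirical statistics $\widetilde P,\widetilde S$ satisfy*
$$\mathbb E\sup_{A\in\mathcal A_k}\big(|\widetilde P(A)-P(A)|+|\widetilde S(A)-S(A)|\big)\le C(1+\sigma)r_n^*.$$

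Finally, we return to greedy forests in additive models.

**Corollary 2.** *Assume H1 and H2. Let $m(\mathbf x)=\sum_hm_h(\mathbf x^{(h)})$ with $|m|\le V$, where the $m_h$ are right-continuous and their total variations sum to at most $V$. With $k=\min(K,p)$, the forest $m_n$ of Algorithm 2 satisfies*
$$\mathbb E\|m_n-m\|^2\le\frac{pV^2}{4K\,\mathtt{mtry}}+C2^KV(V+\sigma)r_n^*.$$

Suppose that $V$ and $\sigma$ are fixed, $\mathtt{mtry}/p$ is bounded below and $\log p\le n^{1-\varepsilon}$. Taking $K$ to be a small multiple of $\log n$ then gives a risk of order at most $1/\log n$. This is the complete-data guarantee of Klusowski and Tian (2024), whose argument we follow.

## 4 Proof of Theorems 1 and 2

The upper bounds rest on Proposition 1 and Lemma 1, and the lower bounds on Lemma 2.

**Proposition 1.** *Assume H1 and MCAR. Conditionally on the masks and on any calibration,*
$$\mathbb E\sup_{A\in\mathcal A_{2k}}|\widehat S(A)-S(A)|\le C\sigma\Gamma.$$

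**Lemma 1.** *The explicit choice of $g$ and $J$ satisfies*
$$\max_{0\le s\le p}\big|\mathbb Eg(\mathrm{Bin}(s,q))-\mathbf 1_{s=0}\big|+\|g\|_J\sqrt{D^*/n}\le Cr_n^*.$$

For a summable sequence $\pi$ on $\{0,1,\dots\}$, let $T_\mu\pi=\sum_s\pi(s)\,\mathrm{Bin}(s,1-\mu)$. Put $I=[c/2,(1+c)/2]$.

**Lemma 2.** *Let $t>0$ be small enough, depending on $c$. Let $\kappa\ge\log^2(1/t)$ be an integer, and let $\mu\sim\mathrm{Bin}(\kappa,c)/\kappa$. There are laws $\pi_0,\pi_1$ on $\{0,1,\dots\}$ such that*
$$\pi_0(0)=0,\qquad\pi_1(0)\ge\begin{cases}t&\text{if }c\le1/2,\\ \gamma\,t^{1/\rho}/\sqrt{\log(1/t)}&\text{if }c>1/2,\end{cases}$$
*and*
$$\mathbb E\big[\big(\chi^2(T_\mu\pi_0\|T_\mu\pi_1)+\chi^2(T_\mu\pi_1\|T_\mu\pi_0)\big)\mathbf 1_{\mu\in I}\big]\le Ct^2.$$

### 4.1 Proof of Proposition 1

A union bound over cut points would lose a factor $\sqrt{\log n}$. We avoid this by truncating the counts.

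**Technical Lemma 1.** *Let $R\ge1$ be an integer and let $g_0$ vanish on $\{R,R+1,\dots\}$. As functions of an incomplete row, the maps $g_0(v(A))$, $A\in\mathcal A_k$, form a class of pseudo-dimension at most $Ck\log(eRp/k)$.*

*Proof.* Fix $N$ rows. We count the vectors $(\min\{v_i(A),R\})_{i\le N}$.

First choose $k$ directions containing those constrained by $A$. Each gives two tests, one for entries below $A^{(h)}$ and one for entries above it. Run the $2k$ tests in a fixed order, with a counter for each row. A counter increases when its row fails a test, and is frozen once it reaches $R$.

Among the unfrozen rows whose entry is retained, those that fail a test form an initial or a final segment in the tested direction. They are therefore determined by their number. These $2k$ numbers sum to at most $NR$, so there are at most $\binom pk\binom{NR+2k}{2k}$ vectors.

If the rows are pseudo-shattered, it follows that
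$$2^N\le(ep/k)^k\big(eR(1+N/k)\big)^{2k}.$$
Hence $N/k\le C\log(eRp/k)$. ∎

*Proof of Proposition 1.* After conditioning, the pairs $(\mathbf X_i,Y_i)$ are still i.i.d. with their original law. Let $H_A(\mathbf x)=\{h:\mathbf x^{(h)}\notin A^{(h)}\}$. This set has at most $2k$ elements and is empty exactly when $\mathbf x\in A$. Hence
$$\mathbb E\widehat S(A)-S(A)=\mathbb E\Big[Y\Big(\frac1n\sum_ig(|H_A(\mathbf X)\cap O_i|)-\mathbf 1_{H_A(\mathbf X)=\emptyset}\Big)\Big],$$
which is at most $\sigma\Gamma$ in absolute value.

By symmetrization with independent signs $\epsilon_i$,
$$\mathbb E\sup_A|\widehat S(A)-\mathbb E\widehat S(A)|\le\frac2n\,\mathbb E\sup_A\Big|\sum_i\epsilon_iY_ig(v_i(A))\Big|.$$
A class of pseudo-dimension at most $d$, with $d\ge1$, that is bounded by $B$ has covering numbers at most $(CB/\varepsilon)^{Cd}$ for $\varepsilon\le B$, in $L^2(Q)$ for every probability $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Take $Q$ with weights proportional to $Y_i^2$. Dudley's entropy bound then shows that the expected supremum over the class, given the data, is at most $CB(d\sum_iY_i^2)^{1/2}$.

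Split $g$ into its restrictions to $[0,J)$ and to $[2^{s-1}J,2^sJ)$ for $s\ge1$. The piece of index $s\ge0$ is bounded by $2^{(1-s)/2}\|g\|_J$. Apply Technical Lemma 1 with order $\min(2k,p)$ and $R=2^sJ$. The last display is then at most
$$C\sigma\|g\|_J\sum_{s\ge0}2^{-s/2}\sqrt{\frac{k\log(e2^sJp/k)}n}\le C\sigma\Gamma.\qquad∎$$

### 4.2 Proof of Lemma 1

**Technical Lemma 2.** *Let $c>1/2$ and $a\in\{1/2,b\}$. For all $\lambda>0$ and all integers $j\ge0$,*
$$\Big|\int_{\mathbb R}\Big(1-\frac{2a}{a+iy}\Big)^je^{i\lambda y}\varphi(a+iy)\,dy\Big|\le\frac C{\sqrt{\lambda+j}}.$$

*Proof.* Up to sign, the integrand is $e^{i\Phi}\psi$, where $\psi(y)=\varphi(a+iy)$ and $\Phi(y)=\lambda y-2j\arctan(y/a)$. We have
$$\Phi'(y)=\lambda-\frac{2ja}{a^2+y^2},\qquad\Phi''(y)=\frac{4jay}{(a^2+y^2)^2}.$$
The rational function $\psi$ has no real pole, vanishes at $0$ and decays like $|y|^{-3}$. Thus $|\psi(y)|\le C|y|(1+|y|)^{-4}$ and $|\psi'(y)|\le C(1+|y|)^{-4}$.

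We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). On an interval, it bounds $|\int e^{i\Phi}\psi|$ by $CE(\sup|\psi|+\int|\psi'|)$. One may take $E=(\inf|\Phi''|)^{-1/2}$, or $E=(\inf|\Phi'|)^{-1}$ if $\Phi'$ is monotone.

If $j\le a\lambda/4$, then $\Phi'\ge\lambda/2$ and $\Phi'$ is monotone on each half-line. The integral is at most $C\min(1,1/\lambda)\le C\lambda^{-1/2}$, which suffices.

If $j>a\lambda/4$, consider the intervals $x\le|y|\le2x$ with $x\in2^{\mathbb Z}$. There $|\Phi''|\ge\gamma jx(1+x)^{-4}$, and $\sup|\psi|+\int|\psi'|\le Cx(1+x)^{-4}$. Their contribution is at most $Cj^{-1/2}x^{1/2}(1+x)^{-2}$. Summing over $x$ gives $Cj^{-1/2}$, which again suffices. ∎

*Proof of Lemma 1.* If $c<1/2$, then $\mathbb Eg(\mathrm{Bin}(s,q))=(c-q\rho)^s=\mathbf 1_{s=0}$. Also $\|g\|_1\le C$, because $\rho<1$.

If $c=1/2$, let $\Lambda\sim\mathrm{Poisson}(\ell)$. We have $g(0)=1$ and, for $s\ge1$,
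$$\mathbb Eg(\mathrm{Bin}(s,\tfrac12))=2^{-s}\,\mathbb E\sum_{j\le\Lambda}(-1)^j\binom sj=2^{-s}\,\mathbb E(-1)^\Lambda\binom{s-1}\Lambda=2^{-s}e^{-\ell}L_{s-1}(\ell).$$
Here $L_{s-1}$ is the Laguerre polynomial, which satisfies $|L_{s-1}(\ell)|\le e^{\ell/2}$ (Szegő, 1975, (7.21.3)). The bias is therefore at most $e^{-\ell/2}=r_n$. Markov's inequality gives $|g(j)|\le\min(1,\ell/j)$, so $\|g\|_J\le\sqrt2$.

If $c>1/2$, then $2bq=1$ gives $\mathbb E(1-2b/w)^{\mathrm{Bin}(s,q)}=(1-1/w)^s$. Move the line of integration from $\operatorname{Re}w=b$ to $\operatorname{Re}w=1/2$, as the decay of $\varphi$ permits. The only pole of $\varphi$ between the lines is $w=1$, which is simple with residue $1$. Therefore
$$\mathbb Eg(\mathrm{Bin}(s,q))=\mathbf 1_{s=0}+\frac1{2\pi i}\int_{\operatorname{Re}w=1/2}(1-1/w)^se^{\lambda(w-1)}\varphi(w)\,dw.$$
Technical Lemma 2 with $a=1/2$ bounds the bias by $Ce^{-\lambda/2}\lambda^{-1/2}$. With $a=b$, it gives $\|g\|_J\le Ce^{\lambda(b-1)}\lambda^{-1/2}$, since $\lambda\le J$.

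Now $\sqrt{D^*/n}=e^{-\lambda\rho/2}$ and $b-\rho/2=1/2$. Both terms of the lemma are thus at most $Ce^{-\lambda/2}\lambda^{-1/2}$. Finally, $e^{-\lambda/2}=(D^*/n)^{1/(2\rho)}$, and $D^*\le\ell D$ gives $\rho\lambda\ge\ell-\log\ell\ge\ell/2$. ∎

### 4.3 Proof of Lemma 2

If $c\le1/2$, take $\pi_0=\delta_1$ and $\pi_1=(1-t)\delta_1+t\delta_0$. The thinned laws are Bernoulli with means $1-\mu$ and $(1-t)(1-\mu)$. For $t\le1/2$, each divergence is at most $2t^2/\mu$.

Let $c>1/2$. Put $\lambda=\rho^{-1}\log(1/t)\ge2$ and $a=1-1/\lambda$. Following Polyanskiy, Suresh and Wu (2017), consider
$$F(z)=\exp\Big(-\lambda\frac{1+z}{1-z}\Big)=\sum_sF_sz^s,\qquad|F(z)|=\exp\Big(-\lambda\frac{1-|z|^2}{|1-z|^2}\Big).$$
Since $|F|\le1$ on the unit disc, $\sum_sF_s^2\le1$. Define
$$\Delta(s)=\frac{F_sa^s}{8\sqrt\lambda},\qquad\nu(s)=(1-a)a^s.$$
The Cauchy–Schwarz inequality gives $\sum_s|\Delta(s)|\le1/8$.

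*The thinned perturbation is small.* Fix $\mu\in I$, and put $u=1-\mu$ and $\rho_\mu=\mu/u$. The law $T_\mu\nu$ is geometric with ratio $\alpha=au/(1-a\mu)$, and $1-\alpha\ge1/\lambda$. The generating function of $T_\mu\Delta$ at $\zeta$ is $F(az)/(8\sqrt\lambda)$, where $z=\mu+u\zeta$.

On the circle $|\zeta|^2=1/\alpha$,
$$|z|^2=\mu+u|\zeta|^2-\mu u|1-\zeta|^2=1/a-\rho_\mu|1-z|^2.$$
Hence $1-|az|^2=(1-a)+\rho_\mu a^2|1-z|^2>0$. By Cauchy–Schwarz,
$$|1-az|^2\le\big((1-a)+a|1-z|\big)^2\le(1-|az|^2)\Big(\frac1\lambda+\frac1{\rho_\mu}\Big).$$
It follows that $|F(az)|\le\exp(-\lambda\rho_\mu+\rho_\mu^2)$. Since $\rho_\mu$ is bounded on $I$, Parseval's identity on this circle yields
$$\sum_j\frac{(T_\mu\Delta)(j)^2}{(T_\mu\nu)(j)}=\frac1{1-\alpha}\sum_j(T_\mu\Delta)(j)^2\alpha^{-j}\le Ce^{-2\lambda\rho_\mu}.\tag{1}$$

*The two laws.* Let $\Delta'=\Delta-(\sum_s\Delta(s))\nu$. This sequence sums to zero and has $\sum_s|\Delta'(s)|\le1/4$. It also satisfies (1), because centering reduces a second moment. As $0<F(a)\le e^{-\lambda}$,
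$$\Delta'(0)=\frac{e^{-\lambda}-F(a)/\lambda}{8\sqrt\lambda}\ge\frac{t^{1/\rho}}{16\sqrt\lambda}.$$

Give $\pi_0$ the mass $2|\Delta'(s)|+\nu(s)/4$ at each $s\ge1$. Add the remaining mass, which is at least $1/4$, at $s=1$. Then $\pi_1=\pi_0+\Delta'$ is a probability, $\pi_1\ge\pi_0/2$ and $\pi_1(0)=\Delta'(0)$.

For $j\ge1$ we have $(T_\mu\pi_0)(j)\ge(T_\mu\nu)(j)/4$, and $(T_\mu\pi_0)(0)\ge\mu/4\ge c/8$. Both thinned laws therefore dominate $(c/16)T_\mu\nu$. By (1), both divergences are at most $Ce^{-2\lambda\rho_\mu}$.

Finally, convexity gives $\rho_\mu\ge\rho+(\mu-c)/q^2$. By Hoeffding's lemma and $\kappa\ge\lambda^2$,
$$\mathbb E\big[e^{-2\lambda\rho_\mu}\mathbf 1_{\mu\in I}\big]\le t^2\exp\Big(\frac{\lambda^2}{2q^4\kappa}\Big)\le Ct^2.\qquad∎$$

### 4.4 Proof of the Upper Bounds

*Proof of Theorem 2(a).* Consider the explicit calibration. Given the earlier masks and retentions of its row, each direction is retained with probability exactly $q$. The retentions are therefore independent, and the variables $|H\cap O_i|$, $i\le n$, are i.i.d. with law $\mathrm{Bin}(|H|,q)$.

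There are at most $e^{2D}$ sets $H$ of size at most $2k$, and $k\log(eJp/k)\le2D^*$. Hoeffding's maximal inequality and Lemma 1 give
$$\mathbb E\Gamma\le\max_s\big|\mathbb Eg(\mathrm{Bin}(s,q))-\mathbf 1_{s=0}\big|+C\|g\|_J\sqrt{D^*/n}\le Cr_n^*.$$
The explicit calibration exists whether or not the mechanism is known, so the adaptive calibration has no larger $\Gamma$. Apply Proposition 1 to $Y$ and to the constant response $1$. ∎

For the next proof and for Corollary 2, put
$$\delta=\sup_{A\in\mathcal A_{2k}}\big(|\widehat S(A)-S(A)|+V|\widehat P(A)-P(A)|\big),\qquad\text{so that}\quad\mathbb E\delta\le C(V+\sigma)r_n^*.\tag{2}$$

*Proof of Theorem 1(a).* Every $f_t$ belongs to $\mathcal F(k,V)$, and the intersection of two cells of $\mathcal A_k$ belongs to $\mathcal A_{2k}$. Hence $\widehat G(A)$ is within $\delta$ of $G(A)=\langle m-f_{t-1},\mathbf 1_A\rangle$. For $f\in\mathcal F(k,\theta V)$,
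$$\langle m-f_{t-1},u_t\rangle\ge\theta V\sup_{A\in\mathcal A_k}|G(A)|-2V\delta\ge\langle m-f_{t-1},f\rangle-2V\delta.$$
Expanding the square and using $\|u_t-f_{t-1}\|\le2V$, we get
$$\|m-f_t\|^2\le\|m-f_{t-1}\|^2-2\eta_t\langle m-f_{t-1},f-f_{t-1}\rangle+4\eta_tV\delta+4\eta_t^2V^2.$$
Moreover $2\langle m-f_{t-1},f-f_{t-1}\rangle\ge\|m-f_{t-1}\|^2-\|m-f\|^2$. Thus $e_t=\|m-f_t\|^2-\|m-f\|^2-4V\delta$ satisfies
$$e_t\le(1-\eta_t)e_{t-1}+4\eta_t^2V^2.$$
Since $\eta_1=1$, induction gives $e_t\le16V^2/(t+1)$. Take expectations and use (2). ∎

### 4.5 Proof of the Lower Bounds

We use two standard facts.

*Fano's inequality* (Tsybakov, 2009, §2.7.1). If $N\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\log N$ from a common law, then every test errs with probability at least $1/2$ under one of them.

*Codes.* For $s\ge2$, there is a set $\Omega\subset\{1,\dots,s\}^\kappa$ with pairwise Hamming distances at least $\kappa/4$ and $\log|\Omega|\ge\kappa\log(s)/23$. This follows by greedy selection, since a ball of radius $\kappa/4$ has relative volume at most $\min(e^{-\kappa/8},2^\kappa s^{-3\kappa/4})$.

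*Proof of Theorem 1(b).* Put $\kappa=\lfloor k/4\rfloor$ and $s=\lfloor p/\kappa\rfloor-2\ge\max(2,p/k)$. The corresponding code has $\log|\Omega|\ge\gamma D$.

The input has two blocks $U,W\in\{0,1\}^\kappa$, and a block $Z$ made of $\kappa$ groups of $s$ independent $\mathrm{Bernoulli}(1/\kappa)$ bits. Any remaining coordinates are zero. A word $\omega\in\Omega$ selects one bit in each group. Let $\beta_\omega(Z)$ be the indicator that all selected bits vanish. For $\omega\ne\omega'$,
$$\mathbb P[\beta_\omega=1,\beta_{\omega'}=0]\ge(1-1/\kappa)^\kappa(1-e^{-1/4})\ge1/20.\tag{3}$$

Take $\pi_0,\pi_1$ from Lemma 2 with $t^2=\gamma_0D/n$, where $\gamma_0$ is a small constant chosen below. The condition on $\kappa$ holds for $C_0$ large. Let $Q_j$ be the following law on $\{0,1\}^\kappa$: draw a number of balls from $\pi_j$, throw them independently and uniformly into the $\kappa$ coordinates, and record which coordinates are occupied. Then $Q_0(0)=0$, and $\varepsilon:=Q_1(0)\ge\gamma r_n$.

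Under hypothesis $\omega$, the response $Y$ is a fair bit independent of $Z$, and:

- if $Y=1$, then $W=0$ and $U\sim Q_{\beta_\omega(Z)}$;
- if $Y=0$, then $U=0$ and $W\sim Q_{1-\beta_\omega(Z)}$.

Given $Z$, the event $U=W=0$ has probability $\varepsilon/2$, and on it $Y=\beta_\omega(Z)$. Hence $Y=m_\omega(\mathbf X)$, where
$$m_\omega=1-\mathbf 1_{U=0}+\mathbf 1_{U=0,\,W=0}\,\beta_\omega(Z).$$
This function belongs to $\mathcal F(k,3)$. It is computed by a tree of depth $3\kappa$ that reads $U$, then $W$, then the selected bits.

Let $\mathcal E$ be the event that, in every row, the missing fractions of both $U$ and $W$ lie in $I$. By Hoeffding's inequality and H3, $\mathbb P[\mathcal E]\ge3/4$. This event depends only on the masks, and the rows remain independent given it.

Condition on $\mathcal E$. For each row, reveal $Y$, $Z$, the mask, and the number of balls that fell in observed coordinates. The observed row can be simulated from these without knowing $\omega$. If the block receiving the balls has missing fraction $\mu$, the revealed number has law $T_\mu\pi_0$ or $T_\mu\pi_1$.

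By Lemma 2 and $\mathrm{KL}\le\chi^2$, the divergence between any two hypotheses is at most $Cnt^2$. This is at most $\frac14\log|\Omega|$ for $\gamma_0$ small. So every test errs with unconditional probability at least $3/8$ under some $\omega$.

Given $m_n$, consider the test that selects the $\beta_\omega$ closest to $m_n(0,0,\cdot)$ in $L^2$ of the law of $Z$. When it errs, (3) and the triangle inequality show that the squared distance to the true $\beta_\omega$ is at least $1/80$. In that case $\|m_n-m_\omega\|^2\ge\varepsilon/160$. ∎

*Proof of Theorem 2(b).* We only use cells whose sides start at $0$, so the bounds apply to the distribution function.

Use the preceding model with $Y=1$ always, and let $A_\omega=\{U=0,\beta_\omega(Z)=1\}$. By (3), $P_\omega(A_\omega)-P_{\omega'}(A_\omega)\ge\varepsilon/20$ for $\omega\ne\omega'$. The same testing bound gives the lower bound $\gamma r_n$.

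Now let $c=1/2$. It remains to prove a lower bound of order $\sqrt{k\log(\ell)/n}$. Put $\kappa=\lfloor(k-1)/2\rfloor$ and $s=\lfloor\ell/16\rfloor\ge2$. For $C_0$ large, $\kappa\ge9s^2$. Take a code $\Omega$ with these parameters. Extend each word to length $2\kappa$ by $\omega_{\kappa+h}=s+1-\omega_h$, and define $u_h(\omega)$ by
$$1-u_h(\omega)=e^{-\omega_h/\kappa}.$$
Then $u_h\le s/\kappa\le1/3$, and $\prod_{h\le2\kappa}(1-u_h)=e^{-s-1}$ for every word.

Under a reference law, let $\mathbf X^{(1)},\dots,\mathbf X^{(2\kappa)}$ be independent and uniform, and let one more coordinate $\xi$ be an independent fair bit. The other coordinates are zero. Let $P_\omega$ have the relative density
$$1+te^{s+1}(-1)^\xi\prod_{h\le2\kappa}\big(1-2\cdot\mathbf 1_{\mathbf x^{(h)}>1-u_h(\omega)}\big),\qquad t^2=\gamma_0\frac{\kappa\log s}n.$$
It is nonnegative, since $te^{s+1}\le\sqrt{\log\ell}\;e^{-\ell/2+\ell/8}\le1$.

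Reveal $\xi$. Erasing coordinate $h$ replaces its factor by its mean $1-2u_h$. The $\chi^2$ divergence of an observed row from the reference is therefore
$$t^2e^{2s+2}\prod_h\frac{1+(1-2u_h)^2}2=t^2\prod_h\Big(1+\frac{u_h^2}{(1-u_h)^2}\Big)\le Ct^2.$$
Fano's inequality thus applies for $\gamma_0$ small.

Let $A_\omega=\{\xi=0\}\cap\bigcap_h\{\mathbf x^{(h)}\le1-u_h(\omega)\}$. Direct integration gives
$$P_\omega(A_\omega)-P_{\omega'}(A_\omega)=\frac t2\Big[1-\prod_{h\le2\kappa}\big(2e^{-(\omega'_h-\omega_h)_+/\kappa}-1\big)\Big].$$
Each factor lies between $0$ and $e^{-(\omega_h'-\omega_h)_+/\kappa}$. By the way the words were extended,
$$\sum_{h\le2\kappa}(\omega_h'-\omega_h)_+=\sum_{h\le\kappa}|\omega_h'-\omega_h|\ge\kappa/4.$$
The separation is at least $(1-e^{-1/4})t/2\ge\gamma\sqrt{k\log(\ell)/n}$, which completes the proof. ∎

### 4.6 Proof of the Corollaries

*Proof of Corollary 1.* Measure the distance between two pairs of statistics by the supremum in the statement. Choose the completion whose empirical statistics are closest to $(\widehat P,\widehat S)$. The distance takes finitely many values, so a minimizer exists.

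The unseen complete sample is one candidate. By the triangle inequality, the error of the chosen completion is at most that of the complete sample plus twice that of $(\widehat P,\widehat S)$. Proposition 1 with no missing entries, $g(j)=\mathbf 1_{j=0}$ and $J=1$ bounds the first in expectation by $C(1+\sigma)\sqrt{D/n}\le C(1+\sigma)r_n^*$. Theorem 2(a) bounds the second. ∎

*Proof of Corollary 2.* By convexity, it suffices to treat one tree. Let $P(A)>0$. Writing each $m_h$ as an integral of step functions gives
$$\operatorname{Var}(m\mid A)\le V\sup_{h,z}\big|\operatorname{Cov}(m,\mathbf 1_{\mathbf X^{(h)}\ge z}\mid A)\big|.$$
The gain of a cut is at least $4P(A)$ times the square of its covariance. The supremum of the gains is therefore at least $4P(A)\operatorname{Var}(m\mid A)^2/V^2$. A best direction is drawn with probability at least $\tau=\mathtt{mtry}/p$.

For $|v|\le V$, the quantity $2v\widehat S-v^2\widehat P$ is within $2V\delta$ of $2vS-v^2P$. So the chosen cut loses at most $8V\delta$ of gain relative to any offered cut, and each estimated leaf value adds at most $4V\delta$ to the risk.

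Let $e_j=\mathbb E\sum_AP(A)\operatorname{Var}(m\mid A)$, the sum running over the nodes at depth $j$. Jensen's inequality gives
$$e_{j+1}\le e_j-4\tau e_j^2/V^2+8\cdot2^jV\,\mathbb E\delta.$$
Then $x_j=e_j-8(2^j-1)V\,\mathbb E\delta$ satisfies $x_{j+1}\le x_j-4\tau(x_j)_+^2/V^2$. If $x_K>0$, all earlier terms are positive and $1/x_{j+1}\ge1/x_j+4\tau/V^2$. In every case $x_K\le V^2/(4\tau K)$. The risk is thus at most $V^2/(4\tau K)+12\cdot2^KV\,\mathbb E\delta$, and (2) concludes. ∎

## 5 Comparison with Other Assignations

The comparisons below are exact calculations; we have not run simulations. Entries are missing independently with probability $c$.

**Available cases.** Take $c=0.4$, $n=10^6$ and a cell of order $30$. The expected number of rows observed on all its variables is $10^6\cdot0.6^{30}\approx0.22$. The explicit signed estimate $\widehat P(A)$ is unbiased and has standard deviation at most $0.001$, whatever the order of the cell. For $k=o(\log n)$, however, available cases retain $n^{1-o(1)}$ rows and may be preferable. The slow exponents above one half are a feature of deep cells.

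**Nonnegative weights.** A fixed nonnegative weighting of the rows must be biased or take exponentially large values.

**Proposition 2.** *Let $A=[0,1/2)^k\times[0,1]^{p-k}$, and let $w$ be a function of an incomplete input with $0\le w\le\frac12e^{ck/8}$. Then*
$$\sup_{\mathbf x}\big|\mathbb E[w\mid\mathbf X=\mathbf x]-\mathbf 1_A(\mathbf x)\big|\ge c/6.$$

*Proof.* Call the supremum $B$, and let $\mu$ be the missing fraction among the first $k$ directions. For $h\le k$, the $h$-th unit vector lies outside $A$, but it looks like the origin when direction $h$ is missing. Hence $B\ge\mathbb E[w\,\mathbf M^{(h)}\mid\mathbf X=0]$. Average over $h$ and use the Chernoff bound $\mathbb P[\mu<c/2]\le e^{-ck/8}$. This gives $B\ge\frac c2(1-B-\frac12)$, so $B\ge c/6$. ∎

Proposition 2 does not cover assignations that depend on the whole sample, such as that of Gómez-Méndez and Joly or that of Corollary 1. The lower bounds of Theorems 1 and 2 do.

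**What remains open.** When $p<k\log n$, a factor of at most $\sqrt{1+\log\log n}$ separates our bounds, apart from constants, in Theorem 1 for $c\ge1/2$ and in Theorem 2 for $c>1/2$. The minimax results are also statistical rather than computational. Algorithm 2 with the explicit calibration is efficient at logarithmic depth, but we give no polynomial-time method for the adaptive calibration, the exact cell search in Algorithm 1, or the imputation of Corollary 1.
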